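# The Exponent of Minimax Fair Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diana, Sharifi-Malvajerdi and Vakilian learn minimax fair classifiers for $G$ groups of strategic agents. For separable costs, their learner searches about $n^G$ threshold vectors on a sample of size $n$, under an assumption that ties the groups' costs together. Their other learners drop this assumption and are polynomial in $G$, but call a learning oracle. We show that the assumption, the oracle and the exponent cannot all be removed.

Suppose that one query optimizes an arbitrary function of the separable costs over the feature space. Maximizing accuracy subject to minimax fairness, to within $\epsilon$, then takes $(\Theta(1)/\epsilon)^{G-1}$ queries for any fixed positive fairness slack. So does finding a minimax fair randomized classifier. These bounds are unconditional. For explicitly given linear costs, the exponent depends on the number of features. Two features allow polynomial time. Three allow time $n^{O(\sqrt G)}$ and are as hard as finding a clique of size $\Omega(\sqrt G)$. With any fixed number from four onward, the most accurate fair classifier has the same exponent, up to constants, as binary constraint satisfaction with $\Theta(G)$ constraints.

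## 1 Introduction

Consider a lender who publishes a rule based on savings, reported income and credit history. Applicants adjust these features to be approved, and the easiest adjustment depends on who they are. One group can borrow savings from relatives, while another can shift the timing of its income. A profile meant as a reasonable target for the first group may be a cheap loophole for the second. Can the lender efficiently find an accurate rule that also protects the group on which it errs most?

Diana, Sharifi-Malvajerdi and Vakilian [DSV24] formalize this problem and give two answers. The first is an $O(n^G)$-time learner for separable costs. It needs an assumption that excludes our lender, because it forbids two groups from disagreeing about which of two profiles is cheaper. The second answer allows any costs. It returns a randomized classifier after polynomially many calls to an oracle that minimizes weighted strategic error.

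One would like a single learner for all separable costs that needs no oracle and is polynomial in $G$. We determine how close one can come.

### 1.1 Summary of Contributions

- **Separable costs.** Every learner with black-box access to the costs needs $(c/\epsilon)^{G-1}$ optimization queries, even if it knows the data distribution (Theorem 3.3). This holds for both randomized objectives of [DSV24]. It also holds for the most accurate fair deterministic classifier at any fixed positive slack. Conversely, $(C/\epsilon)^{G-1}$ queries suffice, however large the feature space (Theorem 3.4).

- **Linear costs on three features.** We improve exhaustive search to time $n^{O(\sqrt G)}$ (Theorem 4.1). We also encode cliques of size $\Omega(\sqrt G)$ (Theorem 4.2). The problem is therefore W[1]-hard in $G$, and under the Satisfiability Hypothesis the power $1/2$ cannot be lowered.

- **Linear costs on four or more features.** Four features encode any binary constraint satisfaction problem (CSP) using $O(1)$ groups per constraint (Theorem 4.2). In the other direction, any fixed number of features reduces to binary CSPs with $O(G)$ constraints (Theorem 4.3). Thus four features are as hard as any fixed number.

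Our lower bounds concern separable costs without the extra assumption of [DSV24]. They cover three of that paper's four problems. They do not cover finding a deterministic minimax classifier with no accuracy requirement.

### 1.2 Related Work

**Strategic Classification.** Hardt et al. [HMPW16] introduced separable costs, with linear costs as a main example. They solved the single-group case and proved NP-hardness for general metrics. Further NP-hardness results concern linear classifiers [SVXY23], partial verification [ZCC21], and agents who can improve [ABBN22]. Cohen et al. [CSSVZ24] prove an exponential oracle lower bound for an agent's best response under partial information. These results do not address the learner's dependence on the number of groups.

**Algorithmic Fairness.** Minimax group fairness was studied in [MBS20, DGKKR21] and brought to the strategic setting in [DSV24], whose model we use. We know of no earlier lower bound on the exponent in that model.

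**Geometric Optimization.** The closest work to Section 4 is by Abam, Lavasani and Pankratov [ALP22], on finding a convex polytope that encloses points of maximum total weight. That problem is polynomial in the plane [BDL+11]. They prove it NP-hard in three dimensions and hard to approximate in four. We borrow their idea of placing gadgets on the edges of a polytope, using planar graphs in three dimensions and the moment curve in four. Their gadgets carry one bit each. Ours carry a value from a large alphabet, which is needed for a bound parameterized by $G$. Our three-feature algorithm follows the separator approach to triangulation problems, especially [MM16]. The proof of Theorem 4.3 uses maximum-volume bases, as in barycentric spanners [AK08].

## 2 Model and Preliminaries

An agent $(x,g,y)\sim D$ has features $x\in\mathcal X$, group $g\in[G]$ and label $y\in\{0,1\}$. Moving from $x$ to $z$ has the *separable* cost
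$$c_g(x,z)=\max\{b_g(z)-a_g(x),0\},\qquad a_g(\mathcal X)\subseteq b_g(\mathcal X).$$
The learner may use any classifier, which we identify with its acceptance set $P\subseteq\mathcal X$. As in [DSV24], an agent is accepted exactly when she can reach $P$ at cost less than $1$. Call $s=a_g(x)+1$ her *score*. She is then accepted if and only if
$$\tau_g(P):=\inf_{z\in P}b_g(z)<s. \tag{1}$$

We write $\ell_g(P)$ for the resulting error on group $g$ and $\ell(P)$ for the overall error. Hats denote errors on a sample $S$ of size $n$, with $n_g\ge1$ members of group $g$. A randomized classifier is a distribution over acceptance sets. The set is drawn and published before agents respond, so its errors are expectations over the draw.

**Definition 2.1 (Objectives).** Fix either the deterministic or the randomized classifiers, and let $v$ be the least value of $\max_g\ell_g$ among them.

- **Objective I** is to attain $v$. An *$\epsilon$-solution* has $\max_g\ell_g\le v+\epsilon$.
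- **Objective II**, with slack $\gamma\in[0,1]$, is to minimize $\ell$ subject to $\max_g\ell_g\le v+\gamma$. Call the optimum $\mathrm{OPT}(\gamma)$. An *$\epsilon$-solution* has $\max_g\ell_g\le v+\gamma+\epsilon$ and $\ell\le\mathrm{OPT}(\gamma)+\epsilon$.

The oracle WERM of [DSV24] minimizes a given nonnegative combination of the $\hat\ell_g$. Their Theorems 4.6 and 4.8 find $\epsilon$-solutions to the randomized objectives with $\mathrm{poly}(G,1/\epsilon)$ calls, given finite strategic VC dimension and enough samples. These theorems apply here. By (1), the possible sets of accepted agents within a group are nested, so that dimension is at most $G$.

Their Assumption 3.1 requires, among other things, that every acceptance set contain a common minimizer of all the $b_g$. Applied to two-point sets, it says that no two groups rank two points in opposite orders. We do not make this assumption.

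### 2.1 Learning Theory Preliminaries

**Lemma 2.2 (Generalization).** With probability at least $1-\delta$, all the differences $|\hat\ell_g(P)-\ell_g(P)|$ and $|\hat\ell(P)-\ell(P)|$ are $O\big(\sqrt{\log(2G/\delta)/\min_g n_g}\big)$.

*Proof.* Within group $g$, the error is $\Pr[y=1,s\le\tau_g]+\Pr[y=0,s>\tau_g]$. Condition on the group memberships, apply the Dvoretzky–Kiefer–Wolfowitz inequality to each term, and take a union bound. For $\ell$, add the $\ell_1$ error of the empirical group frequencies. This is $O(\sqrt{(G+\log(1/\delta))/n})$, and $n\ge G\min_g n_g$. ∎

### 2.2 Complexity Theory Preliminaries

A *binary CSP* has variables over an alphabet $[q]$ and $k$ constraints. Each constraint lists the allowed values for a pair of distinct variables.

Refutations of the Exponential Time Hypothesis were announced in October 2026 (see [MIT26]), and we do not use it. Our theorems are unconditional. One corollary uses the *Satisfiability Hypothesis* (SH) of Stearns and Hunt, in the following form [MIT26]: for no $\eta>0$ can 3-SAT with $s$ variables and clauses be decided deterministically in time $2^{O(s^{1-\eta})}$.

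## 3 Separable Costs: A Tight Bound for Every G

A learner for arbitrary separable costs needs some way to search the feature space. Algorithm 1 of [DSV24], for example, maximizes $b_g$ over the points that an agent can afford. We allow every search of this kind. Write $b=(b_1,\dots,b_G)$.

**Definition 3.1 (Cost Oracle).** The learner knows a finite set $\mathcal X$ and the scores of its sample. A *query* is any function $F:\mathcal X\times\mathbb R^G\to\mathbb R$. The answer is a pair $(z,b(z))$ minimizing $F(z,b(z))$, with ties broken by a fixed order on $\mathcal X$. The learner outputs a rule that classifies $z$ from $(z,b(z))$, or a distribution over such rules.

One query finds any single point with a prescribed property. Our construction therefore hides the good classifier in a *pair* of points, each of which looks like all the others.

**The population.** Fix $G\ge2$ and an integer $m\ge1$, and let $K=4m+2$. We take $a=b$. There are points $x_1,\dots,x_K$ with $b_g(x_i)=-i/(K+1)$ for every $g$. Each group has $8m$ agents:

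- $2m-1$ positive agents at $x_1$;
- one positive agent at $x_i$ for each even $i$;
- two negative agents at $x_i$ for each odd $i\ge3$.

Let $D$ be uniform on these $8mG$ agents.

A point has *level* $\lambda$ in group $g$ if the agents of that group who can reach it are those at $x_1,\dots,x_\lambda$. Setting $b_g(z)=1-(\lambda+\frac12)/(K+1)$ gives level $\lambda$. Each $x_i$ has level $K$. The level of a set is the largest level of its points, or $0$ if it is empty.

For $j\in\{-m,\dots,m\}$, call $2(j+m)+2$ the *even level* of $j$ and $2(j+m)+1$ its *odd level*. Counting errors gives
$$\ell_g(P)=\frac38+\frac{w_g(P)}{8m},\qquad
w_g=\begin{cases}j&\text{at the even level of }j,\\ j+1&\text{at the odd level of }j,\\ m&\text{at level }0.\end{cases} \tag{2}$$

**The remaining points.** A *code* is a set $\mathcal C\subseteq\{-m,\dots,m\}^G$ of vectors with coordinate sum zero, such that $\|u-u'\|_1\ge G$ and $\|u+u'\|_1\ge G$ for all distinct $u,u'\in\mathcal C$. Split $[G]$ into parts $I_0,I_1$, each of size at least $G/3$.

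For each $u\in\mathcal C$, add four points $(u,\pm,i)$ with $i\in\{1,2\}$. Their costs depend on hidden bits $\sigma(u,1)$ and $\sigma(u,2)$. In group $g$, the point $(u,\pm,i)$ has the even level of $\pm u_g$ if $g\in I_{\sigma(u,i)}$, and the odd level of $\pm u_g$ otherwise.

The instance is *planted at $u^*$* if the two bits differ for $u^*$ and agree for every other codeword. A classifier is *revealing* if it is a nonempty subset of the four points of $u^*$.

**Lemma 3.2 (Accuracy Reveals the Planted Codeword).** In a planted instance:

1. The classifiers $P_\pm=\{(u^*,\pm,1),(u^*,\pm,2)\}$ satisfy $w(P_\pm)=\pm u^*$.
2. Every classifier has $\ell\ge\frac38$. Every classifier that is not revealing has $\ell\ge\frac38+\frac1{24m}$.

*Proof.* In each group, one point of $P_\pm$ has the even level of $\pm u^*_g$ and the other has the odd level just below it. This proves the first part.

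For the second part, we bound $\sum_g w_g(P)$. If $P$ is empty or contains some $x_i$, the sum is $mG$. Otherwise, (2) shows that $w(P)\ge\pm u$ coordinatewise whenever $(u,\pm,i)\in P$. The sum is therefore nonnegative.

If $P$ uses two distinct codewords, with signed vectors $p$ and $p'$, the sum is at least
$$\sum_g\max(p_g,p'_g)=\tfrac12\|p-p'\|_1\ge G/2.$$
If $P$ uses a single codeword other than $u^*$, all its points have the same bit $\sigma$. Its level is then odd throughout $I_{1-\sigma}$, so the sum is at least $|I_{1-\sigma}|\ge G/3$. ∎

Codes of size $\Omega(m)^{G-1}$ exist. With random hidden bits, a query inspects at most two new codewords in expectation. This planting follows the usual hard instances for set disjointness [Raz92], and it gives our main lower bound.

**Theorem 3.3 (Query Lower Bound).** There is an absolute constant $c>0$ such that the following holds for all $G\ge2$, $0<\epsilon\le1/48$ and $\gamma\in[0,1]$. Suppose a learner makes at most $T$ queries and returns an $\epsilon$-solution with probability at least $2/3$ on every instance with separable costs. It may know $D$ and use unlimited computation.

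- For randomized Objective I or II, $\;T+1\ge(c/\epsilon)^{G-1}$.
- For deterministic Objective II, $\;T+1\ge\max(\gamma,\epsilon)\,(c/\epsilon)^{G-1}$.

The proof uses only the overall error of the output, and $D$ is uniform on $n=8mG$ agents. Hence a single exact WERM call can require $\Omega(n/G)^{G-1}-1$ queries. For fixed $G$, this is within a factor $O(n)$ of the number of threshold vectors that [DSV24] enumerate.

The exponent $G-1$ is attained. If no single point of a classifier determines all of its levels, then each point has a coordinate in which it can safely be lowered. That coordinate can be optimized instead of enumerated.

**Theorem 3.4 (Matching Upper Bound).** There is an absolute constant $C$ such that, for $G\ge2$ and $0<\epsilon\le1$, each problem in Definition 2.1 has a learner that makes at most $(C/\epsilon)^{G-1}$ queries. With probability at least $1-\delta$, it returns an $\epsilon$-solution, provided that $\min_g n_g\ge C\log(2G/\delta)/\epsilon^2$.

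Both theorems are proved in Appendix A.

## 4 Linear Costs: The Number of Features Sets the Exponent

A learner might do better when it is given a formula for the costs. Let $\mathcal X=[0,1]^d$ and
$$c_g(x,z)=\max\{\langle\alpha_g,z-x\rangle,0\},$$
where $\alpha_g$ is a nonzero vector of nonnegative prices. The input consists of the prices, $S$ and $\gamma$, given as rationals of at most $L$ bits each.

We take $D$ to be uniform on $S$. By Lemma 2.2, exact solutions on a large enough sample, with slack $\gamma+\epsilon/2$, are $\epsilon$-solutions for the underlying distribution. Proofs for this section are in Appendix B.

### 4.1 Two and Three Features: A Faster Learner

A *penalty* for group $g$ is a function $w_g(\tau)\in[0,\infty]$ that depends only on which of the group's sample agents have score above $\tau$. Consider the problem
$$\min_{P\subseteq\mathcal X}\ \sum_g w_g(\tau_g(P)). \tag{3}$$
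WERM is a special case. To test whether $v\le\theta$, use penalty $0$ where $\hat\ell_g\le\theta$ and $\infty$ elsewhere. At most $n+G$ values of $\theta$ need testing. For deterministic Objective II, use the number of errors where $\hat\ell_g\le v+\gamma$ and $\infty$ elsewhere.

Some optimal $P$ is empty or is a polytope defined by at most $G+2d$ inequalities. We assemble it one vertex at a time, remembering only the edges that still lack an endpoint. For $d=3$ its graph is planar, so $O(\sqrt G)$ such edges suffice. The main step is to show that every assembly that closes up is globally convex, although the algorithm has forgotten most of it.

**Theorem 4.1 (Two and Three Features).** Problem (3), and hence WERM and both deterministic objectives, can be solved exactly in time $(nL)^{O(1)}$ for $d=2$ and in time $n^{O(\sqrt G)}L^{O(1)}$ for $d=3$.

Through the reductions of [DSV24], the randomized objectives cost a further factor of $\mathrm{poly}(G,1/\epsilon)$.

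### 4.2 Three and Four Features: Lower Bounds

If one group has prices $\alpha_e=Q\alpha_u+\alpha_v$ with $Q>0$, then $\tau_e\ge Q\tau_u+\tau_v$. When equality holds, $\tau_e$ records $\tau_u$ and $\tau_v$ as two digits in base $Q$. One group can then test any relation between two others. We choose the labels so that accuracy forces equality.

**Theorem 4.2 (Encoding Constraints by Groups).** Fix deterministic Objective II or either randomized objective, with any slack $\gamma$. There are polynomial-time reductions

1. from $r$-Clique to instances with $d=3$ and $G\le3r^2$;
2. from binary CSP with $k$ constraints to instances with $d=4$ and $G\le3k+1$.

The instances have $L=O(\log n)$. Each reduction also outputs a number $\theta$. The optimal value is at most $\theta$ for a yes-instance and at least $\theta+1/n$ for a no-instance.

In particular, a $\frac1{2n}$-solution together with its error rates decides the original instance.

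### 4.3 More Features: A Converse

Whether a threshold vector is achievable depends on up to $G^{O(d)}$ linear inequalities. One might therefore expect a fifth or sixth feature to make the problem harder. However, approximate values of only $O(G)$ of the slacks certify all the inequalities.

**Theorem 4.3 (Reduction to Sparse CSP).** Fix $d$. Deterministic Objective II can be solved in time $(2GL)^{O(G)}n^{O(1)}$, given an oracle for binary CSPs with $O(G)$ constraints and alphabet size $n^{O(1)}$.

**Corollary 4.4 (The Exponent).** Consider deterministic Objective II with $L=O(\log n)$.

1. For every $d\ge3$, it is W[1]-hard with parameter $G$.
2. Under SH, for every $\eta>0$, there is no deterministic algorithm with time $n^{O(G^{1/2-\eta})}$ for $d=3$, or with time $n^{O(G^{1-\eta})}$ for $d\ge4$.
3. Fix $d\ge4$ and a nondecreasing function $e\ge1$, and ignore factors that depend only on $G$ or $k$. Time $n^{e(G)}$ for Objective II gives time $q^{O(e(3k+1))}$ for binary CSP. Conversely, time $q^{e(k)}$ for binary CSP gives time $n^{O(e(O(G)))}$ for Objective II.

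Parts 1 and 2 also hold for approximating the value of either randomized objective to within $1/(3n)$.

Part 3 transfers algorithms as well as lower bounds. A recent preprint [Ring26, Theorem 1] evaluates CSPs of total width $\Lambda$ and largest constraint width $B$ in $C_\eta^B2^{\eta\Lambda}$ operations, for every $\eta>0$. For binary CSPs, $B=O(\log q)$ and $\Lambda=O(k\log q)$. Granting that theorem, the exponent is $o(G)$ in every fixed dimension, in contrast with Theorem 3.3. Nothing else here depends on it.

## 5 Conclusion and Discussion

When groups can disagree about which manipulations are cheap, exponential dependence on their number is unavoidable for black-box separable costs, and the exact query exponent is $G-1$. Oracle-efficient learners move this cost into the oracle. Explicit linear costs permit real savings, with changes in complexity at three and at four features.

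Two gaps remain in our bounds. For deterministic Objective II with $\gamma\le\epsilon$, the query bounds differ by one power of $1/\epsilon$. Also, SH determines the exponents in Section 4 only up to a factor $G^{o(1)}$. For $d\ge4$, determining the exponent more precisely is the same problem as doing so for sparse CSPs.

## A Missing Proofs of Section 3

### A.1 Proof of Theorem 3.3

Let $m=\lfloor1/(48\epsilon)\rfloor\ge1$.

**Lemma A.1 (A Large Code).** There is a code of size at least $(6912\,\epsilon)^{-(G-1)}$.

*Proof.* A sum of $G$ independent uniform elements of $\{-m,\dots,m\}$ is symmetric and unimodal, and takes $2mG+1$ values. So at least $(2m+1)^{G-1}/G$ vectors have sum zero.

The number of $p\in\mathbb Z^G$ with $\|p\|_1<G$ is at most $2^G\sum_{p\in\mathbb Z^G}2^{-\|p\|_1}=6^G$. Choose codewords greedily. After choosing $u$, discard all vectors at distance less than $G$ from $u$ or $-u$. The number chosen is at least
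$$\frac{(2m+1)^{G-1}}{2G\cdot6^G}\ge\Big(\frac{2m+1}{144}\Big)^{G-1}.$$
Finally, $2m+1\ge1/(48\epsilon)$. ∎

**Every solution is accurate.** For the randomized objectives, let $\mathcal C$ be this code. By Lemma 3.2, the uniform mixture of $P_+$ and $P_-$ has error $3/8$ in every group, and $v=\mathrm{OPT}(\gamma)=3/8$. Thus every $\epsilon$-solution has $\ell\le3/8+\epsilon$.

For deterministic Objective II, we pass to a subcode. Put
$$\kappa(u)=\min\{\max_g u_g,\ \max_g(-u_g)\}\in\{0,\dots,m\}.$$
Cover this range by blocks of $\lfloor8m\gamma\rfloor+1$ consecutive integers. The number of blocks is at most $m+1\le1/\epsilon$. For $\gamma>0$ it is also at most $1/\gamma$: one block suffices if $\gamma\ge1/8$, and otherwise the number is at most $1/(4\gamma)+1$. Let $\mathcal C$ consist of the codewords whose $\kappa$ lies in the most popular block. This keeps at least a $\max(\gamma,\epsilon)$ fraction of the code.

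The proof of Lemma 3.2 shows that every classifier has $\max_g w_g\ge\min_{u\in\mathcal C}\kappa(u)$. One of $P_\pm$ has $\max_g w_g=\kappa(u^*)$, which exceeds this minimum by at most $8m\gamma$. By (2), that classifier is feasible for Objective II. So again every $\epsilon$-solution has $\ell\le3/8+\epsilon$.

In all cases $\epsilon\le1/(48m)$. By Lemma 3.2, a classifier drawn from an $\epsilon$-solution is revealing with probability at least $1/2$. After the learner stops, draw a classifier from its output and make one more query, asking for a point that the classifier accepts. On every planted instance, this returns a point of $u^*$ with probability at least $1/3$.

**Few codewords are inspected.** Draw independent uniform bits $(\xi_u)_{u\in\mathcal C}$ and an independent uniform $u^*\in\mathcal C$. The *null instance* has $\sigma(u,1)=\sigma(u,2)=\xi_u$ for all $u$. The planted instance is obtained by flipping $\sigma(u^*,2)$. The distribution $D$ and all scores are the same in both.

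Each point $(u,\pm,i)$ has two possible values of $b$, and each $x_i$ has one. To answer a query, sort all these candidate pairs by $F$, breaking ties by the order on $\mathcal X$. Scan the list until a true pair appears. Say that $u$ is *opened* the first time any scan reaches a pair belonging to it.

In the null instance, the history before $u$ is opened is independent of $\xi_u$. The pair that opens $u$ is therefore true, and ends the scan, with conditional probability $1/2$. Each query thus opens at most two codewords in expectation. The null run is independent of $u^*$, so it opens $u^*$ with probability at most $2(T+1)/|\mathcal C|$.

With the same samples and internal randomness, the null and planted runs agree until $u^*$ is opened. The same bound therefore holds for the planted run. A point of $u^*$ can be returned only if $u^*$ has been opened. Hence $T+1\ge|\mathcal C|/6$, and the theorem follows with $c=1/42000$. ∎

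### A.2 Proof of Theorem 3.4

Let $m=\lceil24/\epsilon\rceil$. Let $\mu_g(z)\in\{0,\dots,m\}$ be $m$ times the fraction of group $g$'s sample that can reach $z$, rounded down. Put $\mu_g(P)=\max_{z\in P}\mu_g(z)$ and $\mu_g(\emptyset)=0$.

Accepted sets within a group are nested. So two thresholds with the same value of $\mu_g$ have empirical errors within $1/m$. From the sample alone, we can therefore compute a table $e_g$ with values in $[0,1]$ such that
$$|e_g(\mu_g(P))-\hat\ell_g(P)|\le1/m\quad\text{for all }P. \tag{4}$$

For each $p\in\{0,\dots,m\}^{G-1}$, make the following queries. Conditions are imposed by making $F$ large where they fail.

- (i) For each $j\in[G]$, minimize $\mu_j(z)$ subject to $(\mu_g(z))_{g\ne j}=p$.
- (ii) Minimize $e_G(\mu_G(z))$ subject to $(\lfloor m\,e_g(\mu_g(z))\rfloor)_{g<G}=p$.

This takes $(G+1)(m+1)^{G-1}\le(C/\epsilon)^{G-1}$ queries. Let $Y$ be the set of returned points.

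**Lemma A.2 (Sufficiency of $Y$).** For every $P$ there is $P'\subseteq Y$ with $\hat\ell_g(P')\le\hat\ell_g(P)+3/m$ for all $g$.

*Proof.* The empty set is immediate, so let $P\ne\emptyset$ and $t=\mu(P)$. If some $z\in P$ has $\mu(z)=t$, then a query of type (ii) returns $z'$ with $e_g(\mu_g(z'))\le e_g(t_g)+1/m$ for all $g$. Take $P'=\{z'\}$ and apply (4).

Otherwise, for each $g$ choose $z\in P$ with $\mu_g(z)=t_g$. Some $j\ne g$ has $\mu_j(z)<t_j$. A query of type (i) for this $j$ returns $z^g$ with $\mu(z^g)\le\mu(z)\le t$ and $\mu_g(z^g)=t_g$. Then $P'=\{z^1,\dots,z^G\}$ has $\mu(P')=t$, and (4) applies again. ∎

The lemma extends to randomized classifiers by taking expectations. The learner knows $b$ on $Y$, so it can optimize over subsets of $Y$, or mixtures of them, with no further queries.

By Lemma 2.2, we may assume that all empirical errors are within $\epsilon/8$ of the true errors. The empirical minimax value $\hat v$ over $Y$ then satisfies $|\hat v-v|\le\epsilon/4$. A classifier attaining $\hat v$ is an $\epsilon$-solution to Objective I.

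For Objective II, minimize $\hat\ell$ over $Y$ subject to $\max_g\hat\ell_g\le\hat v+\gamma+\epsilon/2$. Applying Lemma A.2 to a true optimum gives a feasible classifier with $\hat\ell\le\mathrm{OPT}(\gamma)+\epsilon/4$. The output therefore has $\ell\le\mathrm{OPT}(\gamma)+\epsilon$ and $\max_g\ell_g\le v+\gamma+\epsilon$. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Theorem 4.1

Let $d\in\{2,3\}$. Form a list of inequalities $\langle a,z\rangle\ge s$. It contains the $2d$ inequalities of the cube, and $\langle\alpha_g,z\rangle\ge s$ for each sample agent with group $g$ and score $s$. We call $a$ the *normal* of the inequality.

A *corner* is a set $T$ of $d$ listed inequalities with independent normals, whose common boundary point $z_T$ lies in the cube. Let $C_T$ be the cone generated by its normals. A *wall* of $T$ is a subset of size $d-1$. Two corners $T,T'$ are *adjacent* if:

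- they share a wall;
- their remaining normals lie strictly on opposite sides of the hyperplane spanned by the wall's normals;
- both $z_T$ and $z_{T'}$ satisfy all inequalities in $T\cup T'$.

A *piece* is a corner $T$ together with one adjacent corner $T_i$ across each of its $d$ walls. Its *boundary* is the formal sum $\sum_i[T,T_i]$, where $[T,T']=-[T',T]$. There are $n^{O(1)}$ pieces.

Call a vector *generic* if it lies on no hyperplane spanned by a wall. For each $g$, fix a generic $\tilde\alpha_g$ so close to $\alpha_g$ that $\tilde\alpha_g\in C_T$ implies $\alpha_g\in C_T$. The symbolic perturbation $\alpha_g+(\rho,\dots,\rho^d)$, with $\rho\to0^+$, does this. The *charge* of a piece with corner $T$ is
$$\sum_{g:\ \tilde\alpha_g\in C_T}w_g(\langle\alpha_g,z_T\rangle).$$
The piece is *marked* if $\tilde\alpha_1\in C_T$. A multiset of pieces is *closed* if its boundaries sum to zero and exactly one piece is marked.

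**Lemma B.1 (Closed Multiset → Classifier).** For a closed multiset, let $P$ consist of the points $z_T$ of its pieces. Then $\sum_g w_g(\tau_g(P))$ equals the total charge.

*Proof.* Consider a segment from a generic $u_0$ to a generic $u_1$ that crosses the wall hyperplanes one at a time. Such pairs $(u_0,u_1)$ are dense. Let $u$ be a crossing point, on the hyperplane $\Pi$.

Define a linear functional $\psi$ on formal sums as follows. If the cone of the wall shared by $T$ and $T'$ does not contain $u$, put $\psi([T,T'])=0$. Otherwise, put $\psi([T,T'])=1$ if $C_T$ is on the same side of $\Pi$ as $u_0$, and $-1$ if not. Adjacent corners lie on opposite sides, so $\psi$ is well defined.

On the boundary of a piece, $\psi$ is $1$ if the segment leaves the piece's cone at $u$, is $-1$ if it enters there, and is $0$ otherwise. The boundaries sum to zero, so equally many cones are entered and left. The number of cones containing a generic vector is therefore constant. It equals one, because exactly one piece is marked.

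It follows that when the segment leaves a cone $C_T$, it enters exactly one cone $C_{T'}$. The two boundary terms on which $\psi$ is nonzero must cancel, so $T$ and $T'$ are adjacent. Let $a'$ be the normal in $T'\setminus T$. By adjacency, $z_T-z_{T'}$ is orthogonal to $\Pi$ and $\langle a',z_T-z_{T'}\rangle\ge0$. Since $u_1$ and $a'$ are on the same side of $\Pi$, we get $\langle u_1,z_{T'}\rangle\le\langle u_1,z_T\rangle$.

Chain these inequalities along the segment and pass to limits. For the corners $T,T'$ of any two pieces, this gives
$$\langle u,z_{T'}\rangle\le\langle u,z_T\rangle\quad\text{for all }u\in C_{T'}.$$
Each group $g$ is charged to exactly one piece. Its corner $T'$ has $\alpha_g\in C_{T'}$, so $\tau_g(P)=\langle\alpha_g,z_{T'}\rangle$. ∎

**Lemma B.2 (Classifier → Closed Multiset).** For every nonempty $P$, some closed multiset has total charge $\sum_g w_g(\tau_g(P))$. Its pieces can be ordered so that every partial sum of boundaries has $\ell_1$-norm at most $W$, where $W=2$ for $d=2$ and $W=O(\sqrt G)$ for $d=3$.

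*Proof.* For each group with a rejected sample agent, take the inequality of its highest-scoring rejected agent. Together with the cube, these define a polytope $K\supseteq P$ using at most $G+2d$ inequalities. By (1), $K$ and $P$ accept the same sample agents.

Lower the right-hand side of the $j$th inequality by $\rho^j$. For small $\rho>0$, this gives a full-dimensional polytope $K_\rho$. No point lies on $d+1$ of its boundary hyperplanes, since a linear dependence among their normals would make a nonzero polynomial in $\rho$ vanish. Thus $K_\rho$ is simple.

Let $\rho\to0$ along a sequence on which the sets of inequalities defining vertices stay the same. Each such set $T$ is a corner with $z_T\in K$. The cones $C_T$ form the normal fan of $K_\rho$, so they cover each generic vector once, and neighboring vertices give adjacent corners. The vertices, with their neighbors, therefore form a closed set of pieces. If $\alpha_g\in C_T$, then $z_T$ minimizes $\langle\alpha_g,\cdot\rangle$ over $K$. The total charge is thus as claimed.

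A partial sum of boundaries has one term for each edge leaving the corresponding set of vertices. For $d=2$, use the cyclic order. For $d=3$, the graph is planar and cubic, with $O(G)$ vertices. By [LT79], deleting $O(\sqrt N)$ vertices splits any $N$-vertex planar graph into two mutually nonadjacent parts of size at most $2N/3$. List each part recursively, followed by the separator. The largest cut satisfies $W(N)\le W(2N/3)+O(\sqrt N)$, so $W=O(\sqrt G)$. ∎

Now build a directed graph. Its nodes are pairs consisting of a formal sum of norm at most $W$ and a count in $\{0,1\}$. An arc adds the boundary of one piece and increments the count if the piece is marked. Its length is the charge of the piece. There are $n^{O(W)}$ nodes.

Every path from $(0,0)$ to $(0,1)$ gives a closed multiset. By the two lemmas, a shortest such path gives an optimal nonempty acceptance set. Comparing it with the empty set solves (3). ∎

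### B.2 Proof of Theorem 4.2

For part 1, assume $r\ge2$ and use the standard encoding of Clique on a grid [CFK+15, Chapter 14]. The variable at $(i,j)\in[r]^2$ holds an ordered pair of vertices, which must be equal if $i=j$ and adjacent otherwise. Neighbors in a row must agree on the first vertex, and neighbors in a column on the second. Fold the unary conditions into the binary ones. This CSP is satisfiable exactly when an $r$-clique exists.

In both parts, we now have a binary CSP over $[q]$, with $\nu$ variables and $k$ constraints. We may assume that its graph is simple and has no isolated vertices. Orient each edge $e=(u,v)$, and let $\mathcal R_e\subseteq[q]^2$ be its relation. We work in $\mathbb R^d$ and rescale at the end.

**Prices.** We need a vector $\alpha_v$ and an integer $\beta_v$ for each variable, and a point $z_e$ for each edge, such that for every variable $t$,
$$\langle\alpha_t,z_e\rangle-\beta_t\ \begin{cases}=0&\text{if }t\in e,\\ \ge1&\text{otherwise.}\end{cases} \tag{5}$$

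- For the grid, take $\alpha_{(i,j)}=(1,i,j)$ and $\beta_{(i,j)}=-i^2-j^2$. If $p$ is the midpoint of $e$, take $z_e=(\|p\|_2^2-\frac14,-2p_1,-2p_2)$. The expression in (5) equals $\|t-p\|_2^2-\frac14$.
- For a general graph on $[\nu]$, take $\alpha_t=(1,t,t^2,t^3)$ and $\beta_t=-t^4$. For $e=(u,v)$, let $z_e$ list the coefficients of the cubic $(t-u)^2(t-v)^2-t^4$. The expression in (5) equals $(t-u)^2(t-v)^2$.

Create one group for each variable and each edge, for a total of $G_0=\nu+k$. With $Q=2q+1$, give edge $e=(u,v)$ the data
$$\alpha_e=Q\alpha_u+\alpha_v,\qquad\beta_e=Q\beta_u+\beta_v.$$
Let $R=q(\nu+2)$ and $j_g(P)=\lfloor\tau_g(P)-R\beta_g\rfloor$. An infimum of a sum is at least the sum of the infima. So whenever these values are finite,
$$j_e\ge Qj_u+j_v. \tag{6}$$

**Target error functions.** Define the allowed values
$$A_v=\{\pm1,\dots,\pm q\},\qquad A_e=\{\pm(Qi+i'):(i,i')\in\mathcal R_e\}.$$
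Let $\kappa_v=Q\cdot\mathrm{outdeg}(v)+\mathrm{indeg}(v)$, $B=2Qkq$ and $M=G_0B$. Set $w_v=-\kappa_vj_v$ if $j_v\in A_v$, and $w_e=j_e$ if $j_e\in A_e$. In all other cases, including infinite $\tau_g$, set $w_g=M$. At allowed values, $|w_g|\le B$.

**Lemma B.3 (Satisfiability Gap).** If the CSP is unsatisfiable, every $P\subseteq\mathbb R^d$ has $\sum_g w_g(P)\ge1$. If it is satisfiable, there are finite sets $P_\pm$ with $w(P_-)=-w(P_+)$ and $\sum_g w_g(P_\pm)=0$.

*Proof.* If some $j_g$ is not allowed, the sum is at least $M-(G_0-1)B\ge1$. Otherwise it equals
$$\sum_{e=(u,v)}(j_e-Qj_u-j_v),$$
which is a sum of nonnegative integers by (6). If it is zero, then $Qj_u+j_v\in A_e$ for every edge. The map $(i,i')\mapsto Qi+i'$ is injective on $\{-q,\dots,q\}^2$, so $(|j_u|,|j_v|)\in\mathcal R_e$. Thus the values $|j_v|$ satisfy the CSP.

Conversely, let $(\chi_v)$ be a satisfying assignment. For $e=(u,v)$, choose a coordinate $h$ in which $\alpha_u$ and $\alpha_v$ differ. Use $h\in\{2,3\}$ for the grid and $h=2$ otherwise, so that $\alpha_{t,h}\in[\nu]$ for all variables $t$. Since every $\alpha_t$ has first coordinate $1$, there is a vector $y_e$, supported on coordinates $1$ and $h$, with
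$$\langle\alpha_t,y_e\rangle=\chi_u+(\chi_v-\chi_u)\frac{\alpha_{t,h}-\alpha_{u,h}}{\alpha_{v,h}-\alpha_{u,h}}.$$
This has absolute value at most $q(\nu+1)$.

Let $P_\pm=\{Rz_e\pm y_e:e\text{ an edge}\}$. By (5), the quantity $\langle\alpha_t,Rz_e\pm y_e\rangle-R\beta_t$ equals $\pm\chi_t$ when $t\in e$, and is at least $q$ otherwise. Hence $\tau_t(P_\pm)=R\beta_t\pm\chi_t$. The point for $e=(u,v)$ attains both $\tau_u$ and $\tau_v$, so $j_e=\pm(Q\chi_u+\chi_v)$. All values are allowed and (6) is tight, which proves the claim. ∎

**The sample.** As a function of $\tau_g$, each $w_g$ is a right-continuous integer step function that equals $M$ at both ends. It has at most $4q^2$ jumps, each of size at most $2M$. Let $N=8q^2M$.

At a jump of size $J$ located at $s$, place $|J|$ agents of score $s$ on the first coordinate axis. Label them positive if $J>0$ and negative otherwise. Pad the group to size $N$ with oppositely labeled pairs at the origin. Half of the group is then positive, and by (1) the number of errors in it is
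$$N/2-M+w_g(P). \tag{7}$$

For randomized Objective I, take $\theta=\frac12-\frac MN$. In a yes-instance, the uniform mixture of $P_\pm$ has error $\theta$ in every group. In a no-instance, every classifier has average group error at least $\theta+1/n$, and so does every mixture.

For Objective II, add one more group of size $N$, with all prices equal to $1$, consisting only of oppositely labeled pairs. Its error is always $1/2$. By (7), no group has larger error, so every classifier is exactly minimax fair. Take $\theta=\frac12-\frac{G_0M}{n}$. Lemma B.3 gives the required gap, with or without randomization.

The number of groups is at most $\nu+k+1$. This is at most $3r^2$ for the grid and at most $3k+1$ in general.

Finally, all agents and all possible points of $P_\pm$ lie in $[-U/2,U/2]^d$ for an integer $U=\mathrm{poly}(k,q)$. Apply $z\mapsto z/U+(\frac12,\dots,\frac12)$ and multiply the prices by $U$. Costs are unchanged, these points now lie in the cube, and all numbers have $O(\log n)$ bits. ∎

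### B.3 Proof of Theorem 4.3

**Lemma B.4 (Few Forms Certify All Signs).** Let $\Phi$ be a finite set of linear forms on $\mathbb R^J$, and let $y\in\mathbb R^J$. There is $\mathcal B\subseteq\Phi$ with $|\mathcal B|\le J$ and the following property. If
$$|\phi(y')-\phi(y)|\le|\phi(y)|/(2J)\quad\text{for all }\phi\in\mathcal B,$$
then $\operatorname{sign}\phi(y')=\operatorname{sign}\phi(y)$ for all $\phi\in\Phi$.

*Proof.* Let $Z$ be the span of the forms in $\Phi$ that vanish at $y$, and choose a basis $\mathcal B_0\subseteq\Phi$ for it. Normalize every other form as $\bar\phi=\phi/\phi(y)$. Among the images of the $\bar\phi$ modulo $Z$, choose a basis of their span with maximum absolute determinant. Let $\mathcal B_1$ be the corresponding forms, and put $\mathcal B=\mathcal B_0\cup\mathcal B_1$. These forms are independent, so $|\mathcal B|\le J$.

By Cramer's rule, each normalized form satisfies $\bar\phi\equiv\sum_{\psi\in\mathcal B_1}c_\psi\bar\psi\pmod Z$ with $|c_\psi|\le1$. The hypothesis on $\mathcal B_0$ makes all of $Z$ vanish at $y'$. Therefore
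$$|\bar\phi(y')-1|\le\sum_{\psi\in\mathcal B_1}|c_\psi|\,|\bar\psi(y')-1|\le\tfrac12,$$
so $\phi(y')$ has the sign of $\phi(y)$. ∎

By Section 4.1, it suffices to decide whether (3) is at most a given $W\in\{0,\dots,n\}$, for penalties in $\{0,\dots,n,\infty\}$, and to find a witness. The empty set is checked separately.

**Patterns.** The distinct scores of group $g$ cut $[0,\|\alpha_g\|_1+2)$ into at most $n+1$ half-open intervals. The penalty is constant on each. A *pattern* chooses one interval $[l_g,r_g)$ for each group. It is *realizable* if some $P$ has $\tau_g(P)\in[l_g,r_g)$ for all $g$.

A pattern is realizable exactly when, for every $g$, the system
$$z\in[0,1]^d,\qquad\langle\alpha_j,z\rangle\ge l_j\ \ (j\in[G]),\qquad\langle\alpha_g,z\rangle<r_g \tag{8}$$
has a solution. In that case one solution per group forms a suitable $P$. Linear programming tests this in polynomial time.

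Write (8) as $Az\ge h$, with one row strict. By Motzkin's transposition theorem, it is infeasible exactly when some $\lambda\ge0$ with $\lambda^\top A=0$ satisfies one of the following:

- $\lambda^\top h>0$;
- $\lambda^\top h=0$, and $\lambda$ is positive on the strict row.

Decompose such a $\lambda$ into extreme rays of the cone $\{\lambda\ge0:\lambda^\top A=0\}$. One of the rays is again a certificate. These rays depend only on the prices, have support at most $d+1$, and can be scaled so that their entries are signed minors of $A$.

Identify a pattern with $y=(1,l,r)\in\mathbb R^J$, where $J=2G+1$. We have shown that realizability is determined by the signs of a family $\Phi$ of $(2G)^{O(1)}$ linear forms in $y$, computable in polynomial time. Each form involves at most $d+1$ groups. Its value on a pattern is a rational of $O(L)$ bits, so it is zero or has magnitude between $2^{-O(L)}$ and $2^{O(L)}$.

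**Guessing a certificate.** Cover these possible values by $\{0\}$ and $O(JL)$ intervals, each of constant sign and with endpoint magnitudes within a factor $1+1/(2J)$. Enumerate all choices of at most $J$ forms from $\Phi$, together with one of these ranges for each. There are $(2GL)^{O(G)}$ choices.

For each choice, form a CSP with one variable per group for its interval. Add one constraint per chosen form, requiring its value to lie in the chosen range. Also add $G$ variables over $\{0,\dots,W\}$ for the partial sums of the penalties, linked by $G$ constraints of arity at most three.

To make this CSP binary, introduce a variable for each constraint that ranges over its satisfying tuples, and require it to agree with each variable of that constraint. The result has $O(G)$ constraints and alphabet size $n^{O(1)}$.

If the CSP is satisfiable, find a solution by fixing variables one at a time, using $n^{O(1)}$ oracle calls. Test its pattern by (8), and accept if it is realizable. Every accepted pattern has penalty at most $W$.

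Conversely, suppose a realizable pattern $y$ has penalty at most $W$. One of our choices consists of the set $\mathcal B$ from Lemma B.4 and the ranges containing the values $\phi(y)$. Its CSP is satisfiable. Every solution has the same signs as $y$ on all of $\Phi$, and is therefore realizable. So the algorithm accepts. ∎

### B.4 Proof of Corollary 4.4

Adding features of price zero extends the lower bounds to higher dimensions. Part 1 follows from Theorem 4.2 and the W[1]-hardness of Clique [CFK+15].

For part 2, a 3-SAT formula of size $s$ reduces to $r$-Clique with $r\le s$ on $O(s)$ vertices. Its clause–variable incidence structure also gives a binary CSP with $O(s)$ constraints and constant alphabet. Theorem 4.2 produces instances with $n=\mathrm{poly}(s)$, where $G=O(s^2)$ for $d=3$ and $G=O(s)$ for $d=4$. We may assume $\eta<1/2$. Either of the stated running times would then decide the formula in time $2^{O(s^{1-\eta}\log s)}$, contradicting SH.

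For part 3, the first direction is Theorem 4.2, with $n=\mathrm{poly}(k,q)$. The second is Theorem 4.3, because $(2G\log n)^{O(G)}\le f(G)\,n$ for a computable function $f$. ∎
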